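\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\bR}{\underline{R}}
\newcommand{\rk}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.} }{\hfill$\square$\par\medskip}
\title{An approximate algorithm for multiplying $n^k\times n^k$ matrices that beats every block recursion of depth $k\ge 6+14\log_2 n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Over an algebraically closed field, we show that the border rank of $n^k\times n^k$ matrix multiplication is strictly smaller than the $k$th power of that of $n\times n$ matrix multiplication, for all $n\ge2$ and all $k\ge6+14\log_2n$. Nothing is assumed about the base algorithm: one subproblem of the recursion is computed inside the multiplications of the others. If the exponent $\omega$ exceeds $2$, a depth independent of $n$ suffices, and so does a single divide-and-conquer step for large, suitably unbalanced sizes. The algorithms obtained are approximate.
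\end{abstract}

\section{Introduction}
Since V.~Strassen's work~\cite{strassen69}, large matrix products are usually obtained from small ones by divide-and-conquer. The cost of such an algorithm is counted as the sum of the costs of its subproblems. In~\cite{sedoglavic}, A.~Sedoglavic noticed that two subproblems of O.M.~Makarov's $5\times5$ algorithm~\cite{makarov} have terms that can be merged, which lowered the count to $99$ (the bound $93$ was reached later~\cite{moosbauer}). He asked whether such a saving can be reproduced in other divide-and-conquer algorithms.

The strongest form of this question is whether the subproblems can \emph{always} share some work, even when every base algorithm is optimal. Write $M_n$ for the tensor of $n\times n$ matrix multiplication and $\bR(n)$ for its border rank, that is, the least number of multiplications in an approximate non-commutative bilinear algorithm. Block recursion gives
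\begin{equation}\label{eq:sub}
\bR(n_1\cdots n_k)\le\bR(n_1)\cdots\bR(n_k),
\end{equation}
and we ask when this inequality is strict.

Particular cases are known. Over $\mathbb C$ one has $\bR(2)=7$~\cite{landsberg} and $\bR(4)\le46$~\cite{smirnov}, and there is an exact $4\times4$ algorithm with $48$ multiplications~\cite{alphaevolve}. Savings are also known when some multiplications of the base algorithm have a common factor~\cite{schonhage,kmw}. The recent bound $\omega\le9/4$~\cite{openai,abz} eventually defeats any recursion of larger exponent, but an optimal base algorithm need not have a larger exponent.

For arbitrary base algorithms, the closest results are the speedup theorems of Coppersmith and Winograd~\cite{cw82}, Strassen~\cite{strassen88}, and Alman and Li~\cite{almanli}. They imply that $\bR(n^k)<\bR(n)^k$ for large enough $k$, by an asymptotic argument. Their relative gain per level is a negative power of $n$, and we know of no depth bound better than polynomial in $n$ that follows from them. In this note, we show that a logarithmic depth is enough. Throughout, the field $\mathbb K$ is algebraically closed, of any characteristic.

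\begin{theorem}\label{thm:deep}---
Let $k\ge7$, let $2\le n_1\le\dots\le n_k$ and put $r_i=\bR(n_i)$. Then
\[
\bR(n_1\cdots n_k)\le r_1\cdots r_k-r_5\cdots r_{k-2}+(n_1\cdots n_{k-2})^2 .
\]
In particular, \eqref{eq:sub} is strict if $k\ge6+14\log_2n_4$. If $\omega>2$, it is also strict for $k>6+8/(\omega-2)$, whatever the sizes are.
\end{theorem}

Thus a whole subproblem, six levels below the top, is traded for fewer multiplications than the result has entries. A similar trade is possible in a single step, provided that the number of blocks is not too small.

\begin{theorem}\label{thm:step}---
For every $\eta>0$ there is an $m_0$ such that, for all integers $m\ge m_0$, $n\ge m^\eta$ and $1\le w\le n^{\omega-2}$,
\[
\bR(nm)\le\bigl(\bR(n)-w\bigr)\,\bR(m)+w\,n^2m^2 .
\]
In particular, if $\omega>2$, then $\bR(nm)<\bR(n)\,\bR(m)$ whenever $m\ge m_0$ and $m^\eta\le n<m^{(\omega-2)/2}$.
\end{theorem}

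We first present the construction. We then apply it to divide-and-conquer algorithms, proving Theorem~\ref{thm:deep} in a form valid for general tensors. We end with some consequences and with the cases left open.

\section{An algorithm for computing a subproblem inside the others}

\begin{notation}---
A tensor is an element of $\mathcal A\otimes\mathcal B\otimes\mathcal C$, where $\mathcal A,\mathcal B,\mathcal C$ are finite-dimensional spaces of linear forms in three disjoint sets of variables. We write it as a trilinear form. A \emph{bilinear form} is an element of $\mathcal A\otimes\mathcal B$, and an \emph{output form} is an element of $\mathcal C$. The border rank $\bR(T)$ is the least $r$ such that $T$ lies in the Zariski closure of the tensors of rank at most $r$. Between tensors, $\otimes$ is the Kronecker product.
\end{notation}

Border rank is subadditive and submultiplicative, and $M_n\otimes M_m\cong M_{nm}$. We refer to~\cite{bcs} for this framework.

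A \emph{$(D,\rho)$-host} is a tensor
\[
H=\sum_{i=1}^{\rho}a_ib_ic_i
\]
in which the $a_i$ span a space of dimension at most $D$, and so do the $b_i$. Zero terms are allowed. Its \emph{residue} is the bilinear form $J=\sum_ia_ib_i$, whose rank is at most $D$.

The first lemma is the construction of Coppersmith and Winograd~\cite{cw82}, which extends Sch\"onhage's~\cite{schonhage}; see also~\cite{almanli}. We include the proof of the version that we need.

\begin{lemma}\label{lem:cw}---
Let $H$ be a $(D,\rho)$-host with $\rho\ge2D$ and residue $J$. Let $z$ be an output form and $Q$ a bilinear form of rank at most $\rho-2D$. There is a tensor $E(\varepsilon)$, polynomial in $\varepsilon$, such that
\[
H+zQ+\varepsilon^{-2}zJ+\varepsilon E(\varepsilon)
\]
has rank at most $\rho$ for every $\varepsilon\in\mathbb K\setminus\{0\}$.
\end{lemma}

\begin{proof}
Put $t=\rho-2D$ and write $Q=\sum_{\nu=1}^tu_\nu v_\nu$ with $u_\nu\in\mathcal A$ and $v_\nu\in\mathcal B$. The subspaces
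\[
X=\Bigl\{x\in\mathbb K^\rho:\sum_ix_ib_i=0\Bigr\},\qquad
Y=\Bigl\{y\in\mathbb K^\rho:\sum_iy_ia_i=0\Bigr\}
\]
have codimension at most $D$. Hence the pairing $\sum_ix_iy_i$ has rank at least $t$ on $X\times Y$. Choose $x^1,\dots,x^t\in X$ and $y^1,\dots,y^t\in Y$ with $\sum_ix_i^\mu y_i^\nu=\delta_{\mu\nu}$, and set
\[
a_i'=\sum_\nu x_i^\nu u_\nu,\qquad b_i'=\sum_\nu y_i^\nu v_\nu .
\]
Then $\sum_ia_i'b_i=\sum_ia_ib_i'=0$ and $\sum_ia_i'b_i'=Q$. Therefore
\begin{multline}\label{eq:identity}
\sum_{i=1}^{\rho}(a_i+\varepsilon a_i')(b_i+\varepsilon b_i')(c_i+\varepsilon^{-2}z)\\
=H+zQ+\varepsilon^{-2}zJ+\varepsilon\sum_{i=1}^{\rho}(a_i'b_i+a_ib_i'+\varepsilon a_i'b_i')\,c_i ,
\end{multline}
as required.
\end{proof}

In the speedup theorems, $zQ$ is a new direct summand, whose value is recovered asymptotically. Identity~\eqref{eq:identity} does not require new variables, however. We will take for $zQ$ a piece of another subproblem, or the residues left by other hosts.

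\begin{notation}---
A \emph{load} is a finite list $\lambda$ of pairs $(z_\nu,\ell_\nu)$, where $z_\nu$ is an output form and $\ell_\nu\ge0$ is an integer. For a tensor $U$, we put
\[
\beta(U\mid\lambda)=\max\Bigl\{\bR\Bigl(U+\sum_\nu z_\nu Q_\nu\Bigr):Q_\nu\in\mathcal A\otimes\mathcal B,\ \rk Q_\nu\le\ell_\nu\Bigr\}.
\]
If $Z$ is a list of output forms, $(Z,\ell)$ is the load made of the pairs $(z,\ell)$ with $z$ in $Z$. Lists may contain repetitions.
\end{notation}

Since $\beta$ is a maximum over all the $Q_\nu$, it also covers bilinear forms that depend on $\varepsilon$. This lets us use Lemma~\ref{lem:cw} repeatedly.

\begin{lemma}\label{lem:amplify}---
Let $H$ be a $(D,\rho)$-host with $\rho\ge3D$, and let $\ell\ge D$. For every tensor $U$, load $\lambda$ and output form $z$,
\[
\beta\bigl(U+H\mid\lambda,(z,\ell+\rho-3D)\bigr)\le\beta\bigl(U\mid\lambda,(z,\ell)\bigr)+\rho .
\]
\end{lemma}

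\begin{proof}
Put $\beta_0=\beta(U\mid\lambda,(z,\ell))$. Let $V=\sum_\nu z_\nu Q_\nu$ be any tensor allowed by $\lambda$, and let $Q$ have rank at most $\ell+\rho-3D$. Write $Q=Q'+Q''$ with $\rk Q'\le\ell-D$ and $\rk Q''\le\rho-2D$.

Let $J$ be the residue of $H$ and let $\varepsilon\ne0$. The form $Q'-\varepsilon^{-2}J$ has rank at most $\ell$, so
\[
\bR\bigl(U+V+z(Q'-\varepsilon^{-2}J)\bigr)\le\beta_0 .
\]
Add the tensor that Lemma~\ref{lem:cw} gives for $H$, $z$ and $Q''$. The residues cancel, and we obtain
\[
\bR\bigl(U+H+V+zQ+\varepsilon E(\varepsilon)\bigr)\le\beta_0+\rho .
\]
This is a closed condition on $\varepsilon$ that holds for all $\varepsilon\ne0$. It therefore holds for $\varepsilon=0$.
\end{proof}

A \emph{cascade of fan-out $p$} is a sequence $Z_0,\dots,Z_L$ of lists of output forms, together with expressions
\begin{equation}\label{eq:cascade}
y=\sum_{z\in Z_l}\mu_{yz}\,z\qquad(y\in Z_{l-1},\ 1\le l\le L,\ \mu_{yz}\in\mathbb K),
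\end{equation}
such that each member $z$ of $Z_l$ has $\mu_{yz}\ne0$ for at most $p$ members $y$ of $Z_{l-1}$.

\begin{proposition}\label{prop:main}---
Let $Z_0,\dots,Z_L$ be a cascade of fan-out $p$, and let $c$ be the number of non-zero members of $Z_L$. Let $H_1,\dots,H_G$ be $(D,\rho)$-hosts with $\rho\ge3D$. Suppose that an integer $q\ge0$ satisfies
\begin{equation}\label{eq:enough}
q(\rho-3D)\ge(p-1)D,\qquad G\ge q\bigl(|Z_1|+\dots+|Z_L|\bigr).
\end{equation}
Then every tensor $P=\sum_{z\in Z_0}zQ_z$ with $\rk Q_z\le D$ satisfies
\[
\bR(P+H_1+\dots+H_G)\le G\rho+Dc .
\]
\end{proposition}

\begin{proof}
Put $G_l=q(|Z_{l+1}|+\dots+|Z_L|)$ and $U_l=H_1+\dots+H_{G_l}$. We prove by descending induction on $l$ that
\begin{equation}\label{eq:induction}
\beta\bigl(U_l\mid(Z_l,D)\bigr)\le G_l\,\rho+Dc .
\end{equation}
For $l=L$ we have $U_L=0$, and every tensor allowed by $(Z_L,D)$ has rank at most $Dc$.

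Assume~\eqref{eq:induction} for some $l\ge1$. Apply Lemma~\ref{lem:amplify} $q$ times to each member of $Z_l$, each time with the next unused host. As $D+q(\rho-3D)\ge pD$, this gives
\[
\beta\bigl(U_{l-1}\mid(Z_l,pD)\bigr)\le G_{l-1}\,\rho+Dc .
\]
Now let the forms $Q_y$, for $y\in Z_{l-1}$, have rank at most $D$. By~\eqref{eq:cascade},
\begin{equation}\label{eq:merge}
\sum_{y\in Z_{l-1}}y\,Q_y=\sum_{z\in Z_l}z\,\Bigl(\sum_{y\in Z_{l-1}}\mu_{yz}Q_y\Bigr),
\end{equation}
and each inner sum has rank at most $pD$. So every tensor allowed by $(Z_{l-1},D)$ is allowed by $(Z_l,pD)$. This proves~\eqref{eq:induction} for $l-1$.

The case $l=0$ gives $\bR(P+U_0)\le G_0\rho+Dc$. Each of the $G-G_0$ unused hosts adds at most $\rho$.
\end{proof}

The bound involves the size of the last list of the cascade, and not the rank of $P$. We now look for hosts and cascades inside a block recursion.

\section{Why can a subproblem be dropped?}
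A recursive algorithm provides both ingredients.
\begin{itemize}
\item Its small subproblems use several times more multiplications than they have inputs, so they are useful hosts.
\item The linear combinations that assemble the result of a large subproblem form a cascade. Its last list consists of the entries of that result, which are far fewer than the multiplications that compute them.
\end{itemize}
As in~\cite{sedoglavic}, the gain comes from collecting terms of different subproblems that have the same output form. Here these terms are the residues, and they are collected in~\eqref{eq:merge}.

Let us make the second point precise. For $1\le i\le L$, let
\[
S_i=\sum_{\nu=1}^{p_i}a_{i\nu}b_{i\nu}c_{i\nu},\qquad p_i\le p,
\]
and let $e_{i1},\dots,e_{iN_i}$ be a basis of its space of output forms. Let $Z_l$ be the list of all products
\[
c_{1\nu_1}\otimes\dots\otimes c_{L-l,\nu_{L-l}}\otimes e_{L-l+1,\nu_{L-l+1}}\otimes\dots\otimes e_{L\nu_L},
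\]
so that
\begin{equation}\label{eq:size}
|Z_l|=p_1\cdots p_{L-l}\,N_{L-l+1}\cdots N_L .
\end{equation}
A member of $Z_{l-1}$ is expressed in terms of $Z_l$ by expanding its factor of index $L-l+1$ in the chosen basis. A given member of $Z_l$ occurs in at most $p_{L-l+1}$ of these expressions. This is the \emph{standard cascade} of $S_1\otimes\dots\otimes S_L$. It has fan-out $p$, and
\[
S_1\otimes\dots\otimes S_L=\sum_{z\in Z_0}zQ_z\qquad\text{with }\rk Q_z\le1 .
\]
The image of a cascade under a linear map is a cascade with the same fan-out. The same holds for the list-by-list concatenation of cascades of equal length and fan-out.

\begin{theorem}\label{thm:general}---
For $1\le i\le k$, let $T_i$ be a tensor of format $N_i\times N_i\times N_i$ and border rank at most $r_i$, where $N_i<r_i$ and $r_1\le\dots\le r_k$. Suppose that $r_1\cdots r_j\ge4N_1\cdots N_j$ for some $j\le k-3$. Then
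\[
\bR(T_1\otimes\dots\otimes T_k)\le r_1\cdots r_k-r_{j+1}\cdots r_{k-2}+N_1\cdots N_{k-2}.
\]
\end{theorem}

\begin{proof}
For fixed $r_i$ and $N_i$, the conclusion is a closed condition on $(T_1,\dots,T_k)$. We may therefore assume that $T_i=t_{i1}+\dots+t_{ir_i}$, where each $t_{i\nu}$ has rank at most one. Put
\[
D=N_1\cdots N_j,\quad\rho=r_1\cdots r_j,\quad\pi=r_{j+1}\cdots r_{k-2},\quad p=r_{k-1},\quad L=k-j-2 .
\]
Expanding the last $k-j$ factors writes the product as the sum of the tensors
\[
T_1\otimes\dots\otimes T_j\otimes t_{j+1,\nu_{j+1}}\otimes\dots\otimes t_{k\nu_k},
\]
each of which is a $(D,\rho)$-host. We keep as hosts those with $(\nu_{k-1},\nu_k)\ne(1,1)$. Their number is
\[
G=(r_{k-1}r_k-1)\,\pi\ge(p^2-1)\,\pi .
\]
The other tensors add up to $P+P'$, where
\[
P=t_{11}\otimes\dots\otimes t_{j1}\otimes T_{j+1}\otimes\dots\otimes T_{k-2}\otimes t_{k-1,1}\otimes t_{k1}
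\]
and $P'$ has rank at most $(\rho-1)\pi$.

Take the standard cascade of $T_{j+1}\otimes\dots\otimes T_{k-2}$, and tensor it with the output forms of the $j+2$ other factors of $P$. We obtain a cascade of fan-out $p$ with $P=\sum_{z\in Z_0}zQ_z$ and $\rk Q_z\le1$. For $i\le k-2$ we have $N_i/r_i\le1-1/r_i\le1-1/p$. Hence~\eqref{eq:size} gives
\[
|Z_1|+\dots+|Z_L|\le\pi\sum_{l\ge1}(1-1/p)^l=(p-1)\,\pi .
\]
Since $\rho-3D\ge D$ and $G\ge(p-1)^2\pi$, conditions~\eqref{eq:enough} hold with $q=p-1$. Moreover $c\le N_{j+1}\cdots N_{k-2}$. By Proposition~\ref{prop:main}, the border rank of the whole product is at most
\[
G\rho+Dc+(\rho-1)\pi\le r_1\cdots r_k-\pi+N_1\cdots N_{k-2},
\]
which is the stated bound.
\end{proof}

To apply this to matrix multiplication, we use three classical facts:
\begin{itemize}
\item $\bR(n)\ge\frac32n^2$ for $n\ge2$ (Strassen~\cite{strassen83}; see~\cite[Chapter~19]{bcs});
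\item $\bR(n)\ge n^\omega$ (Bini~\cite{bini}; see~\cite[Chapter~15]{bcs});
\item the rank of $M_n$ is at most $n^{\omega+o(1)}$, and $2\le\omega\le3$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The function $\bR(n)$ is non-decreasing and $(3/2)^4>4$. So Theorem~\ref{thm:general} applies with $T_i=M_{n_i}$, $N_i=n_i^2$ and $j=4$, and gives the displayed inequality. Its right-hand side is smaller than $r_1\cdots r_k$ as soon as
\[
\prod_{i=5}^{k-2}\frac{r_i}{n_i^2}>n_4^8,
\]
because $(n_1n_2n_3n_4)^2\le n_4^8$. The product on the left is at least $(3/2)^{k-6}$. Since $(3/2)^{14}>2^8$, the condition holds for $k-6\ge14\log_2n_4$. The product is also at least $n_4^{(\omega-2)(k-6)}$, which proves the last assertion.
\end{proof}

In a single step, the subproblems $M_m$ are solved by an optimal algorithm about which we know nothing, and which may have no small cascade. But a dropped subproblem does not have to be computed by that algorithm. We use a slightly worse recursive one, arranged in inner products of length $n^2$. This leaves few enough output forms to make up for the loss.

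\begin{proof}[Proof of Theorem~\ref{thm:step}]
Put $r=\bR(n)$, $s=\bR(m)$ and $\delta=\omega-2$. Below, ``$m$ large'' refers to a threshold that depends only on $\eta$ and $\mathbb K$.

If $s\le n^2m^2$, the inequality follows from~\eqref{eq:sub}. This covers the case $n^2\ge m$, since $s\le m^3$. It also covers the case $\delta=0$ for $m$ large, since then $s\le m^{2+2\eta}$. So we assume that $\delta>0$ and that $D=n^2$ is smaller than $m$.

\emph{A cascade for $M_m$.} Put $\tau=\omega+\eta\delta/2$. Fix an integer $n_0$, independent of $n$ and $m$, such that $n_0^\delta\ge2$ and such that the rank $p$ of $M_{n_0}$ is at most $n_0^\tau$. Then $p\ge n_0^\omega\ge2n_0^2$. Let $L$ be the least integer with $Dn_0^L\ge m$. We have $L\ge1$ and $n_0^L<n_0m/D$.

The tensor $M_D$ equals $\sum_ee\,Q_e$, where $e$ runs over its $D^2$ output variables and $\rk Q_e=D$. Tensor the standard cascade of $M_{n_0}^{\otimes L}$ with each $e$, and concatenate the results. This gives a cascade of fan-out $p$ with
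\[
M_D\otimes M_{n_0}^{\otimes L}=\sum_{z\in Z_0}zQ_z,\qquad\rk Q_z\le D,\qquad|Z_l|\le2^{-l}D^2p^L .
\]
Its last list consists of the output variables of $M_{Dn_0^L}$. Now set to zero all variables outside the upper left $m\times m$ blocks. We obtain a cascade for $M_m$ with the same bounds, whose last list has exactly $m^2$ non-zero members.

\emph{The dropped subproblems.} Let $T=t_1+\dots+t_r$ be any sum of $r$ tensors of rank at most one, in the format of $M_n$. Put
\[
P=(t_1+\dots+t_w)\otimes M_m,\qquad T'=t_{w+1}+\dots+t_r .
\]
Tensor the preceding cascade with the output forms of $t_1,\dots,t_w$ and concatenate. This gives a cascade for $P$, still written $Z_0,\dots,Z_L$, with $c\le wm^2$. Since $wD^{-\delta}\le n^{-\delta}\le m^{-\eta\delta}$, it satisfies
\begin{align*}
|Z_1|+\dots+|Z_L|&\le wD^2p^L\le wD^2(n_0m/D)^\tau\\
&\le n_0^\tau\,wD^{-\delta}\,m^\tau\le n_0^\tau\,m^{\omega-\eta\delta/2}.
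\end{align*}
For $m$ large, this is at most $m^\omega$, hence at most $s$.

\emph{The hosts.} Let $S$ be any tensor of rank at most $s$ in the format of $M_m$. Expanding $S$ writes $T'\otimes S$ as a sum of $s$ tensors that are $(D,r-w)$-hosts. For $m$ large, and thus $n$ large,
\[
r-w\ge n^{2+\delta}-n^\delta\ge(p+2)D .
\]
So~\eqref{eq:enough} holds with $q=1$ and $G=s$, and Proposition~\ref{prop:main} gives
\[
\bR(P+T'\otimes S)\le(r-w)s+wn^2m^2 .
\]
This is a closed condition on $S$, so it holds for $S=M_m$. The tensor on the left is then $T\otimes M_m$. The resulting bound on $\bR(T\otimes M_m)$ is a closed condition on $T$, so it holds for $T=M_n$.

Finally, if $n<m^{\delta/2}$, then $n^2m^2<m^\omega\le s$ and the bound is smaller than $rs$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:general} uses no property of matrices. With equal factors, it gives the following statement.

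\begin{corollary}---
Let $T$ be a tensor of format $N\times N\times N$ and border rank $r>N$, and let $j$ be an integer with $(r/N)^j\ge4$. Then $\bR(T^{\otimes k})<r^k$ for
\[
k>j+2+\frac{j\log N}{\log(r/N)} .
\]
\end{corollary}

\begin{proof}
The condition says that $r^{k-j-2}>N^{k-2}$, and it implies $k\ge j+3$.
\end{proof}

\begin{remark}---
If $r\ge2N$, we can take $j=2$, and any $k>4+2\log_2N$ works. In all cases we can take $j=2N$, because $(1+1/N)^N\ge2$, and any $k>2N^2\log_2N+2N+2$ works.

For instance, the small Coppersmith--Winograd tensor of parameter $q$ has $N=q+1$ and $r=q+2$. For $q>4$, its complex border rank is known to be multiplicative up to the cube~\cite{cglv}. It ceases to be so at a power $O(q^2\log q)$.
\end{remark}

\begin{remark}---
Sch\"onhage's example of non-additivity of border rank~\cite{schonhage} uses rectangular formats. Our construction shows that additivity on direct sums of square matrix multiplication tensors would imply $\bR(m)=O(m^2)$.

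Indeed, this is clear unless $\bR(n)\ge4n^2$ for some $n$. In that case, the $m^3$ output forms of the naive algorithm for $M_m$, followed by its $m^2$ output variables, form a cascade of fan-out $m$. Apply Proposition~\ref{prop:main} with $G=m^3$ hosts in disjoint new variables, and pass to the closure. This gives
\[
\bR\bigl(M_m\oplus M_n^{\oplus G}\bigr)\le G\,\bR(n)+n^2m^2 ,
\]
and additivity would force $\bR(m)\le n^2m^2$ for all $m$.
\end{remark}

\begin{remark}---
We have not proved that~\eqref{eq:sub} is strict for $k=2$ and all $n_1,n_2\ge2$. For equal sizes, Theorem~\ref{thm:deep} only shows that, given $n\ge2$, the inequality $\bR(m^2)<\bR(m)^2$ holds for some $m=n^{2^i}$ with $0\le i<\lceil\log_2(6+14\log_2n)\rceil$.

The saving in~\cite{sedoglavic} is exact, whereas ours relies on the limits taken in Lemma~\ref{lem:amplify}. We do not know whether Theorem~\ref{thm:deep} holds for the exact rank. Our results give neither a new bound on $\omega$ nor a new record for a small size.
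\end{remark}

\begin{thebibliography}{99}
\bibitem{almanli}
J.~Alman and B.~Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.
\bibitem{abz}
A.~Amanov, M.~van den Berg and J.~Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{bini}
D.~Bini. Relations between exact and approximate bilinear algorithms. Applications. \emph{Calcolo} 17 (1980), 87--97.
\bibitem{bcs}
P.~B\"urgisser, M.~Clausen and M.A.~Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{cglv}
A.~Conner, F.~Gesmundo, J.M.~Landsberg and E.~Ventura. Rank and border rank of Kronecker powers of tensors and Strassen's laser method. \emph{Comput. Complexity} 31 (2022).
\bibitem{cw82}
D.~Coppersmith and S.~Winograd. On the asymptotic complexity of matrix multiplication. \emph{SIAM J. Comput.} 11 (1982), 472--492.
\bibitem{kmw}
M.~Kauers, J.~Moosbauer and I.~Wood. Exploiting the structure in tensor decompositions for matrix multiplication. arXiv:2602.11041, 2026.
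\bibitem{landsberg}
J.M.~Landsberg. The border rank of the multiplication of $2\times2$ matrices is seven. \emph{J. Amer. Math. Soc.} 19 (2006), 447--459.
\bibitem{makarov}
O.M.~Makarov. A non-commutative algorithm for multiplying $5\times5$ matrices using one hundred multiplications. \emph{USSR Comput. Math. Math. Phys.} 27 (1987), 205--207.
\bibitem{moosbauer}
J.~Moosbauer and M.~Poole. Flip graphs with symmetry and new matrix multiplication schemes. arXiv:2502.04514, 2025.
\bibitem{alphaevolve}
A.~Novikov et al. AlphaEvolve: a coding agent for scientific and algorithmic discovery. arXiv:2506.13131, 2025.
\bibitem{openai}
OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{schonhage}
A.~Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10 (1981), 434--455.
\bibitem{sedoglavic}
A.~Sedoglavic. A non-commutative algorithm for multiplying $5\times5$ matrices using $99$ multiplications. arXiv preprint, July 2017.
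\bibitem{smirnov}
A.V.~Smirnov. The bilinear complexity and practical approximation of matrix multiplication. \emph{Comput. Math. Math. Phys.} 53 (2013), 1781--1795.
\bibitem{strassen69}
V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13 (1969), 354--356.
\bibitem{strassen83}
V.~Strassen. Rank and optimal computation of generic tensors. \emph{Linear Algebra Appl.} 52/53 (1983), 645--685.
\bibitem{strassen88}
V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384 (1988), 102--152.
\end{thebibliography}
\end{document}
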